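\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Privacy Guarantees in Small Area Estimation: A Proof by Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Small area estimates pool survey responses across areas, so one respondent can influence every published figure. Das and Drechsler showed that a draw from the posterior of the Bayesian Fay-Herriot model with fixed variance components nevertheless satisfies R\'enyi differential privacy. We give a simpler proof of their main theorem. The vector of posterior means is a weighted average of the vector of direct estimates and its mirror image in the regression subspace. A vector and its mirror image have the same length, and the sensitivity bound can be read off coordinate by coordinate. The proof uses Pythagoras' theorem and the normal moment generating function, and it involves no matrix calculation. It also halves the cross-area term in the sensitivity bound, after which the bound is sharp. With a weighted length, the same argument covers arbitrary covariates together with area-specific sampling variances.
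\end{abstract}

\section*{Statement of Significance}
An agency that relies on a privacy guarantee should be able to check it. For a standard model of local rates and averages, the main thing to check is how far one person's answer can move the estimates once a regression has spread its effect across all areas.

This paper settles that question with one fact of elementary geometry. The argument takes a few lines, does not depend on which covariates are used, and gives a somewhat stronger guarantee than the original calculation.

\section{Introduction}\label{sec:intro}

Statistical agencies publish estimates for areas in which few people were surveyed, and they must protect those people when they do. Differential privacy (DP) measures this protection by how much the distribution of a release depends on a single record \citep{dwork2006}. The necessary randomness is usually added on purpose, but a draw from a Bayesian posterior is random already.

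\citet{das2026} quantified the resulting protection for the model of \citet{fay1979}. Their main result, Theorem~2 of their paper, is a R\'enyi DP guarantee for an arbitrary design matrix and a common sampling variance. They observe that a posterior draw is a Gaussian mechanism, which leaves the sensitivity of the posterior mean as the main difficulty. They split this mean into a direct and a synthetic component. To bound the latter, they write out the change in the regression coefficients, transform the covariates by an inverse matrix square root, apply the Cauchy--Schwarz inequality, and invoke a bound on leverages from \citet{hoaglin1978}. We know of no other proof of the theorem.

This paper replaces that chain of steps by one identity. If a change of record moves the direct estimates by a vector $u$, then it moves the posterior means by
\[
\Big(1-\frac B2\Big)u+\frac B2\,u^*,
\]
where $B$ is the shrinkage factor and $u^*$ is a reflection of $u$. The covariates enter only through $u^*$, and all we need to know about $u^*$ is that it has the same length as $u$.

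Section~\ref{sec:background} recalls the definitions and earlier work. Section~\ref{sec:guarantees} states the guarantee in its sharpened form (Theorem~\ref{thm:main}) and extends it to area-specific variances (Proposition~\ref{prop:varying}). Section~\ref{sec:applications} tests both results on models with two areas, and Section~\ref{sec:discussion} concludes. The supplement holds the complete proofs.

\section{Background}\label{sec:background}

\subsection{Differential Privacy}

We use bounded DP with a fixed survey design, as do \citet{das2026}.

\begin{definition}[Neighboring Databases]
We write $D\sim D'$ if $D'$ arises from $D$ by replacing the outcome of one respondent. Area memberships and survey weights stay the same.
\end{definition}

\begin{definition}[R\'enyi DP and zCDP \citep{mironov2017,bun2016}]
For $\alpha>1$ and distributions $P,Q$ with positive densities $p,q$, let
\[
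D_\alpha(P\,\|\,Q)=\frac{1}{\alpha-1}\log E_Q\big[(p/q)^\alpha\big].
\]
A mechanism $M$ is $(\alpha,\varepsilon)$-R\'enyi differentially private (RDP) if $D_\alpha(M(D)\,\|\,M(D'))\le\varepsilon$ whenever $D\sim D'$. It is $\rho$-zero-concentrated differentially private ($\rho$-zCDP) if it is $(\alpha,\alpha\rho)$-RDP for every $\alpha>1$.
\end{definition}

\subsection{Privacy of Posterior Draws}

\citet{dimitrakakis2014} and \citet{wang2015} obtained DP for posterior draws under uniform bounds on the log-likelihood or its increments. A normal likelihood with an unrestricted mean has no such bounds. \citet{geumlek2017} turned to R\'enyi DP and treated exponential families and logistic regression. More recently, \citet{zhou2026} expressed the divergence between neighboring posteriors through exponential moments of the log-likelihood ratio, and \citet{maciazek2026} analyzed Gaussian process posteriors with private covariates. These papers focus on releasing the whole parameter. The theorem of \citet{das2026} concerns one coordinate, and it distinguishes a change in that coordinate's own area from a change elsewhere.

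\subsection{The Bayesian Fay-Herriot Model}

For areas $i=1,\dots,m$, let $y_i$ be a direct survey estimate of $\theta_i$ and let $x_i$ be a vector of covariates. The matrix $X$ with rows $x_i^T$ has full column rank. The model is
\[
y_i\mid\theta_i\stackrel{ind}{\sim}N(\theta_i,\sigma_{y_i}^2),\qquad
\theta_i\mid\beta\stackrel{ind}{\sim}N(x_i^T\beta,\sigma_v^2),
\]
with a flat prior on $\beta$ and positive variances. The shrinkage factors are $B_i=\sigma_{y_i}^2/(\sigma_{y_i}^2+\sigma_v^2)\in(0,1)$.

For any $z\in\mathbb R^m$, let $\hat z$ be the vector of fitted values from the least squares regression of $z$ on $X$ with weights $1-B_j$. The posterior of $\theta_i$ is normal \citep{rao2015}, with mean and variance
\begin{equation}\label{eq:posterior}
\mu_i^D=(1-B_i)\,y_i+B_i\,\hat y_i,\qquad
\sigma_i^2=(1-B_i)\sigma_{y_i}^2+B_i^2\sigma_v^2\,x_i^TG^{-1}x_i,
\end{equation}
where $G=\sum_j(1-B_j)x_jx_j^T$. This is the distribution in Equation~(16) of \citet{das2026}. Of $\sigma_i^2$ we use only that it is positive and does not involve $y$. When the sampling variances are equal, we write $B$ for the common shrinkage factor, and $\hat z$ is the ordinary orthogonal projection of $z$ onto the column space of $X$.

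The two usual direct estimators have the form
\begin{equation}\label{eq:direct}
y_i=\frac{1}{T_i}\sum_r w_{ir}Y_{ir},
\end{equation}
where respondent $r$ of area $i$ has weight $w_{ir}>0$ and outcome $Y_{ir}$. For the Horvitz-Thompson estimator, $T_i$ is the population size $N_i$. For the H\'ajek estimator, $T_i=\sum_r w_{ir}$.

\section{Privacy Guarantees}\label{sec:guarantees}

We keep the two standing assumptions of \citet{das2026}:
\begin{enumerate}
\item The variances $\sigma_v^2$ and $\sigma_{y_i}^2$ are fixed constants.
\item The covariates $x_i$ are public.
\end{enumerate}

\subsection{Setup and Mechanism}

The mechanism $\Theta_i$ releases one draw from $N(\mu_i^D,\sigma_i^2)$. The mechanism $\Theta=(\Theta_1,\dots,\Theta_m)$ releases independent draws for all areas. Each direct estimate depends only on the records of its own area, and we write
\[
\Delta_{y_i}=\sup_{D\sim D'}\big|y_i^{(D)}-y_i^{(D')}\big|,\qquad S_y=\max_i\Delta_{y_i}.
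\]
We take these sensitivities to be finite, since the guarantee below is otherwise empty. Finally, $w_{\max,i}$ is the largest weight in area $i$, and $R_{y_i}$ is the diameter of the set of admissible outcomes there.

\subsection{Reflection and R\'enyi DP}

A vector is its least squares fit plus its residual. Reversing the sign of the residual reflects the vector in the column space of $X$, and the fit lies halfway between the vector and this mirror image. Shrinking a fraction $B$ of the way to the fit is therefore the same as moving a fraction $B/2$ of the way to the mirror image. This observation gives the main result.

\begin{theorem}[R\'enyi DP of a Fay-Herriot Posterior Draw]\label{thm:main}
Suppose that $\sigma_{y_j}^2=\sigma_y^2$ for all $j$. For every area $i$ and every $\alpha>1$, the mechanism $\Theta_i$ is $(\alpha,\varepsilon_i^{(\alpha)})$-RDP with
\begin{equation}\label{eq:main}
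\varepsilon_i^{(\alpha)}
=\frac{\alpha\,[\max\{\Delta_{y_i},\,\tfrac12BS_y\}]^2}{2\sigma_i^2}
\le\frac{\alpha\,[\max\{\Delta_{y_i},\,BS_y\}]^2}{2\sigma_i^2}
\le\frac{\alpha S_y^2}{2\sigma_i^2}.
\end{equation}
For the Horvitz-Thompson and H\'ajek estimators, $\Delta_{y_i}=w_{\max,i}R_{y_i}/T_i$.
\end{theorem}

\begin{proof}
The argument is given in Section~\ref{sec:proof-main}.
\end{proof}

The last two bounds in \eqref{eq:main}, together with the formula for $\Delta_{y_i}$, are Theorem~2 of \citet{das2026}. Dividing by $\alpha$ gives the corresponding zCDP guarantees.

\begin{remark}[Sources of the ideas]
The reduction to a Gaussian mechanism, the distinction between a change in area $i$ and a change elsewhere, and the computation of $\Delta_{y_i}$ follow \citet{das2026}. The divergence between two normal distributions is standard \citep{bun2016,mironov2017}, and we rederive it for completeness. Writing a projection as the average of the identity and a reflection is a familiar device in the theory of nonexpansive maps \citep[Chapter~4]{bauschke2017}. The factor $\frac12$ corresponds to the classical fact that off-diagonal entries of a hat matrix lie in $[-\frac12,\frac12]$ \citep{chatterjee1988,mohammadi2016}, which we do not assume. Our contribution is to apply the reflection to the posterior mean as a whole, so that no separate estimate of the regression term is needed.
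\end{remark}

\begin{remark}[Releasing all areas]
By \eqref{eq:reflection} in the proof, $\mu^D-\mu^{D'}$ is a convex combination of two vectors of length at most $S_y$, so its own length is at most $S_y$. R\'enyi divergences add over independent draws. Summing \eqref{eq:gauss} over $i$ therefore shows that, in the setting of Theorem~\ref{thm:main}, $\Theta$ is $\rho$-zCDP with $\rho=\max_i S_y^2/(2\sigma_i^2)$ for every design matrix. Sequential composition of the same per-area bounds would give their sum.
\end{remark}

\subsection{Exact Guarantees under Area-Specific Variances}

\citet{das2026} treat unequal sampling variances for the intercept-only model and leave general covariates open. The reflection argument covers this case once length is measured with the regression weights. Let $h_{ik}=(1-B_k)\,x_i^TG^{-1}x_k$, so that $\hat z_i=\sum_k h_{ik}z_k$.

\begin{proposition}[General covariates and area-specific variances]\label{prop:varying}
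Let the sampling variances be arbitrary, and put $c_{ik}=(1-B_i)\mathbf 1\{i=k\}+B_ih_{ik}$. The smallest zCDP parameters of $\Theta_i$ and of $\Theta$ are
\begin{equation}\label{eq:exact}
\rho_i=\max_k\frac{c_{ik}^2\Delta_{y_k}^2}{2\sigma_i^2}
\qquad\text{and}\qquad
\rho_{\mathrm{joint}}=\max_k\sum_{i=1}^m\frac{c_{ik}^2\Delta_{y_k}^2}{2\sigma_i^2}.
\end{equation}
For every design matrix,
\begin{equation}\label{eq:coefficients}
1-B_k\le c_{kk}\le1,\qquad
|c_{ik}|\le\frac{B_i}{2}\sqrt{\frac{1-B_k}{1-B_i}}\quad(i\ne k).
\end{equation}
\end{proposition}

\begin{proof}
The argument is given in Section~\ref{sec:proof-prop}.
\end{proof}

In the intercept-only model, $h_{ik}=(1-B_k)/\sum_j(1-B_j)$ lies in $(0,1]$. Hence $0<c_{ik}\le B_i$ for $i\neq k$ and $\rho_i\le S_y^2/(2\sigma_i^2)$, and we recover Proposition~1 of \citet{das2026}.

\section{Applications to Models with Two Areas}\label{sec:applications}

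\subsection{Sharpness of the Constants}

Take $m=2$ and a single covariate $x_j=(1-B_j)^{-1/2}$. Then $G=2$ and
\begin{equation}\label{eq:example}
c_{12}=\frac{B_1}{2}\sqrt{\frac{1-B_2}{1-B_1}},
\end{equation}
so the cross-area bound in \eqref{eq:coefficients} is attained. With equal variances, $c_{12}=B/2$. If $\Delta_{y_1}<\frac12BS_y$, then $S_y=\Delta_{y_2}$, and \eqref{eq:exact} shows that this design attains $\varepsilon_1^{(\alpha)}$. If $\Delta_{y_1}\ge\frac12BS_y$, then the design $(x_1,x_2)=(1,0)$, for which $\mu_1^D=y_1$, attains it. Neither term of the first maximum in \eqref{eq:main} can thus be lowered in a bound that holds for all designs.

\subsection{Role of Equal Variances}

In the first of these designs, let $\sigma_v^2=1$, $\sigma_{y_1}^2=17$ and $\sigma_{y_2}^2=1$. Then $B_1=17/18$ and $B_2=1/2$, and \eqref{eq:example} gives $c_{12}=17/12$. If $\Delta_{y_2}=S_y>0$, then
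\[
\rho_1=\frac{289}{144}\cdot\frac{S_y^2}{2\sigma_1^2}.
\]
The bound $\rho_i\le S_y^2/(2\sigma_i^2)$ holds under equal variances and in the intercept-only model, but it can fail when both restrictions are dropped. In that setting, \eqref{eq:exact} should be used.

\section{Discussion and Conclusions}\label{sec:discussion}

The divergence between the releases under two neighboring databases is determined exactly by the shift of the posterior mean, so any proof of the guarantee amounts to a bound on that shift. We have shown that one application of Pythagoras' theorem supplies this bound, with the best constants. The improvement over the original bound is at most a factor of four in $\varepsilon_i^{(\alpha)}$, and it occurs only in areas with $\Delta_{y_i}<BS_y$. It does not alter the survey results of \citet{das2026}, which rest on exact intercept-only coefficients.

The limitations of their framework remain. Variance components and survey weights are held fixed, so any information revealed by estimating or adjusting them from confidential data lies outside the guarantee.

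\clearpage
\appendix
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\Large\bfseries Supplement\end{center}

\section{Proofs}

We write $\|\cdot\|$ for Euclidean length and $\mu^D$ for the vector of posterior means in \eqref{eq:posterior}.

\subsection{Proof of Theorem 1}\label{sec:proof-main}

\paragraph{Shift of the posterior mean.}
Let $D\sim D'$ differ in area $k$, and put $u=y^{(D)}-y^{(D')}$. Only the $k$th coordinate of $u$ can be nonzero, so $\|u\|\le\Delta_{y_k}$. Let $u^*=\hat u-(u-\hat u)$. The fit $\hat u$ is orthogonal to the residual $u-\hat u$, so $\|u^*\|=\|u\|$ by Pythagoras' theorem. Since the fit is linear, \eqref{eq:posterior} gives
\begin{equation}\label{eq:reflection}
\mu^D-\mu^{D'}=(1-B)u+B\hat u=\Big(1-\frac B2\Big)u+\frac B2\,u^*.
\end{equation}
No coordinate of $u$ or $u^*$ exceeds $\Delta_{y_k}$ in absolute value. Hence $|\mu_i^D-\mu_i^{D'}|$ is at most $\Delta_{y_i}$ if $i=k$. If $i\ne k$, then $u_i=0$ and it is at most $\frac12B\Delta_{y_k}\le\frac12BS_y$.

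\paragraph{R\'enyi divergence.}
Let $s=(\mu_i^D-\mu_i^{D'})/\sigma_i$, and write the output as $\mu_i^{D'}+\sigma_iZ$. Under $D'$, $Z$ is standard normal, and the ratio of the output density under $D$ to that under $D'$ is $e^{sZ-s^2/2}$. Since $E[e^{tZ}]=e^{t^2/2}$,
\begin{equation}\label{eq:gauss}
D_\alpha\big(\Theta_i(D)\,\|\,\Theta_i(D')\big)
=\frac{\log E\big[e^{\alpha sZ-\alpha s^2/2}\big]}{\alpha-1}
=\frac{\alpha s^2}{2}
=\frac{\alpha\,(\mu_i^D-\mu_i^{D'})^2}{2\sigma_i^2}.
\end{equation}
By the previous paragraph, this is at most $\varepsilon_i^{(\alpha)}$. The two inequalities in \eqref{eq:main} hold because $0<B<1$ and $\Delta_{y_i}\le S_y$.

\paragraph{Direct estimators.}
Replacing $Y_{ir}$ by $Y'_{ir}$ changes \eqref{eq:direct} by $w_{ir}(Y'_{ir}-Y_{ir})/T_i$. The supremum of its absolute value over respondents and admissible outcomes is $w_{\max,i}R_{y_i}/T_i$. \qed

\subsection{Proof of Proposition 1}\label{sec:proof-prop}

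\paragraph{Exact guarantees.}
If $D\sim D'$ differ in area $k$, then \eqref{eq:posterior} gives $\mu_i^D-\mu_i^{D'}=c_{ik}(y_k^{(D)}-y_k^{(D')})$. Substitute this into \eqref{eq:gauss}, whose derivation did not use equal variances. For $\Theta$, the expectation in the definition of $D_\alpha$ factors over the independent draws, so the divergences add. Taking the supremum over neighbors that differ in area $k$, and then the maximum over $k$, yields \eqref{eq:exact}.

\paragraph{Coefficient bounds.}
Let $u$ be the $k$th unit vector, so that $\hat u_i=h_{ik}$, and again put $u^*=\hat u-(u-\hat u)$. Fit and residual are now orthogonal in the inner product $\langle a,b\rangle=\sum_j(1-B_j)a_jb_j$. Pythagoras' theorem gives $\sum_j(1-B_j)(u_j^*)^2=1-B_k$, and therefore $|u_i^*|\le\sqrt{(1-B_k)/(1-B_i)}$ for every $i$. Inserting this into
\[
c_{ik}=\Big(1-\frac{B_i}{2}\Big)u_i+\frac{B_i}{2}\,u_i^*
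\]
proves \eqref{eq:coefficients}. \qed

\end{document}
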